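# How long superactivation can last under discrete-time Markovian dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a $d$-dimensional quantum memory is exposed to the same noisy channel at every time step. Singh, Rahaman and Datta showed that if the channel is mixing, nothing can be read out without error after $d^2$ steps, even with entanglement assistance. We construct mixing channels for which one copy of the memory loses every classical bit within $O(d)$ steps, while two independent copies hold a qubit exactly for $\Omega(d^2)$ steps. This gap is optimal up to a constant factor. The time scale is shorter for primitive channels that have a Kraus operator of bounded rank. For these, we prove that no number of copies can hold a qubit exactly beyond $O(d^{3/2})$ steps, and that entanglement prolongs the life of a bit by $O(d^{3/2})$ steps at most. The exponent $3/2$ is optimal in this class, even among channels of which a single copy cannot hold a bit for one step.

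## 1 Introduction

An idle quantum memory that is weakly coupled to its surroundings is commonly described by a discrete-time quantum Markov semigroup (dQMS) $\{\Phi^n\}_{n\in\mathbb N}$. Here $\Phi$ is a channel on a $d$-dimensional system, and $\Phi^n$ is the noise accumulated over $n$ steps. The channel is *mixing* if $\Phi^n(\rho)$ converges to the same state for every input $\rho$. It is *primitive* if, in addition, this state has full rank.

Singh, Rahaman and Datta [1] asked how long such a memory can be used with no error at all. Let $C_0^{(1)}$, $C_{0E}^{(1)}$ and $Q_0^{(1)}$ be the one-shot zero-error classical, entanglement-assisted classical and quantum capacities. The *scrambling times* $c(\Phi)$, $c_E(\Phi)$ and $q(\Phi)$ are the least $n\ge1$ at which the respective capacity of $\Phi^n$ vanishes. It is shown in [1] that $c(\Phi)$ is finite exactly when $\Phi$ is mixing, and that then $c_E(\Phi)\le d^2$. Since $c_E$ is unchanged under tensor powers, every mixing channel satisfies

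$$
\forall k\in\mathbb N:\qquad q(\Phi^{\otimes k})\le c(\Phi^{\otimes k})\le c_E(\Phi)\le d^2 . \tag{1}
$$

The order $d^2$ is attained by $c$ for classical channels [2], and the authors of [1] expect it to be attained by $q$ too. They also show that $c=c_E$ for classical channels, and for channels whose operator systems $S_{\Phi^n}$ are all algebras. In these cases, neither entanglement nor extra copies extend the life of a bit.

In general, both can help. Channels with $C_0^{(1)}=0$ may jointly transmit a bit [3, 4], or even a qubit [5, 6]. This is known as *superactivation*. Those examples concern a single step of noise. At the other end of the time axis, Singh and Datta [7] proved that zero-error capacities become additive after $d^2$ steps. We study what happens in between.

### 1.1 Main results

We address three questions.

- Once a single copy of the memory has become useless, for how long can two copies, or one copy with entanglement, remain useful?
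- Is the quadratic bound on $q(\Phi)$ attained by mixing channels?
- Do the answers change when the fixed state has full rank?

The answer to the first question is as large as Eq. (1) permits, up to a constant factor.

**Theorem 1.1.** *For every odd $N\ge3$, there is a mixing channel $\Phi$ in dimension $d=512N+257$ such that*

$$
c(\Phi)\le 2N+2\qquad\text{and}\qquad q(\Phi\otimes\Phi)>N^2 .
$$

*Consequently, the maximum over mixing channels in dimension $d$ of each of*

$$
q(\Phi\otimes\Phi)-c(\Phi),\qquad c(\Phi\otimes\Phi)-c(\Phi),\qquad c_E(\Phi)-c(\Phi)
$$

*is $\Theta(d^2)$.*

Thus, knowing that one copy scrambles in linear time improves the two-copy and entanglement-assisted bounds in Eq. (1) by a constant factor at best. The same construction answers the second question.

**Theorem 1.2.** *For every odd $N\ge3$, there is a mixing channel in dimension $d=8N+5$ with $q(\Phi)>N^2$.*

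We say that $\Phi$ *has a Kraus operator of rank at most $m$* if the span of its Kraus operators contains a non-zero operator of rank at most $m$. Nothing is assumed about the other Kraus operators. The channels above have this property with $m=32$ and $m=4$, and their fixed states are pure. With a full-rank fixed state, such an operator forces a shorter time scale.

**Theorem 1.3.** *Let $\Phi$ be a primitive channel in dimension $d$ that has a Kraus operator of rank at most $m$. Put $\kappa_m=3m^2\,12^m$. Then*

$$
\forall k\in\mathbb N:\quad q(\Phi^{\otimes k})\le\kappa_m d^{3/2},\qquad\text{and}\qquad c_E(\Phi)\le c(\Phi)+\kappa_m d^{3/2}.
$$

The exponent cannot be lowered in either inequality.

**Theorem 1.4.** *The following hold, with $o(1)$ referring to $N\to\infty$.*

1. *For every odd $N\ge17$, there is a primitive channel in dimension $2N$, with Kraus operators of rank $2$, such that $q(\Phi)\ge(1-o(1))N^{3/2}$.*
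2. *There is a fixed prime $p$ with the following property. For every $N\ge16$ not divisible by $p$, there is a primitive channel in dimension $2p^2N$, with a Kraus operator of rank $p$, such that*
$$
c(\Phi)=1\qquad\text{and}\qquad c_E(\Phi)\ge q(\Phi\otimes\Phi)\ge\left(\tfrac12-o(1)\right)N^{3/2}.
$$

### 1.2 Proof ideas

Our constructions choose the span of the Kraus operators first and the inner product second. The span describes a particle on a graph with few, long cycles, so that its support spreads slowly. The inner product makes different positions confusable, but only through a prescribed operator system on an internal register.

For Theorems 1.1 and 1.2, the graph is a double cover of Wielandt's two-cycle graph [8]. Its branching is made coherent, so that the uniform superposition is a dark state, as in dissipative state preparation [9]. We attach a register on which the noise does not act. This would normally prevent mixing. We restore mixing by using a degenerate inner product that collapses all the dark states to one.

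For Theorem 1.3, we compress the dynamics to the range of a low-rank product of Kraus operators. This device comes from work on matrix algebras by Pappacena [10] and by Michałek and Shitov [11]. If the rank cannot be lowered quickly, the compressed operators commute up to phases. Primitivity then forces three independent return times of size $O(d)$. Any three such integers satisfy a linear relation with coefficients $O(\sqrt d)$, and these relations produce a rank-one operator at time $O(d^{3/2})$. Graphs with three cycles show that the estimate is sharp. Full proofs are in Appendix B.

### 1.3 Auxiliary results

Some of the intermediate statements are more general than the theorems need.

- For any operator system $S\subseteq\mathbb M_m$, a mixing channel in dimension $O(m^2\sqrt T)$ has an $m$-dimensional encoding whose errors stay within $S$ for $T$ steps (Proposition B.1).
- Under the hypotheses of Theorem 1.3, the products of some common length $O_m(d^{3/2})$ span a space containing a rank-one operator (Proposition B.3). In comparison, spanning the whole matrix algebra takes length $\Theta(d^2)$ in the worst case [8, 12].
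- Superactivation from no bit to one qubit occurs for operator systems spanned by Weyl operators (Lemma C.2).

## 2 Discussion and Outlook

We have determined the order of the largest gap between the single-copy classical scrambling time of a mixing channel and its two-copy or entanglement-assisted scrambling times. We have also found a second sharp time scale, $d^{3/2}$, for primitive channels with a Kraus operator of bounded rank. Theorem 1.3 depends only on the span of the Kraus operators. It therefore complements the bounds of [13], which use detailed balance and a spectral gap.

Two questions remain open. First, we have not proved Theorem 1.3 without the rank hypothesis. We conjecture that $q(\Phi)$ and $c_E(\Phi)-c(\Phi)$ are at most $d^{3/2+o(1)}$ for all primitive channels. Second, among all channels with $c(\Phi)=1$, we only place the largest value of $c_E(\Phi)$ between the orders $d^{3/2}$ and $d^2$.

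All of our statements concern exact recovery. The examples use weak noise terms, and we make no claim about storage with a fixed positive error.

## References

1. S. Singh, M. Rahaman and N. Datta. Zero-error communication under discrete-time Markovian dynamics. arXiv:2402.18703.
2. M. Akelbek and S. Kirkland. Coefficients of ergodicity and the scrambling index. *Linear Algebra Appl.* 430, 1111–1130, 2009.
3. R. Duan. Super-activation of zero-error capacity of noisy quantum channels. arXiv:0906.2527.
4. T. S. Cubitt, J. Chen and A. W. Harrow. Superactivation of the asymptotic zero-error classical capacity of a quantum channel. *IEEE Trans. Inf. Theory* 57, 8114–8126, 2011.
5. T. S. Cubitt and G. Smith. An extreme form of superactivation for quantum zero-error capacities. *IEEE Trans. Inf. Theory* 58, 1953–1961, 2012.
6. M. E. Shirokov and T. Shulman. On superactivation of zero-error capacities and reversibility of a quantum channel. *Commun. Math. Phys.* 335, 1159–1179, 2015.
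7. S. Singh and N. Datta. Information storage and transmission under Markovian noise. arXiv:2504.10436.
8. H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Math. Z.* 52, 642–648, 1950.
9. B. Kraus, H. P. Büchler, S. Diehl, A. Kantian, A. Micheli and P. Zoller. Preparation of entangled states by quantum Markov processes. *Phys. Rev. A* 78, 042307, 2008.
10. C. J. Pappacena. An upper bound for the length of a finite-dimensional algebra. *J. Algebra* 197, 535–545, 1997.
11. M. Michałek and Y. Shitov. Quantum version of Wielandt's inequality revisited. *IEEE Trans. Inf. Theory* 65, 5239–5242, 2019.
12. Y. Shitov. Growth in matrix algebras and a conjecture of Pérez-García, Verstraete, Wolf and Cirac. Preprint, 2023.
13. O. Fawzi, L. Gao, M. Rahaman and M. Taheri. Fast convergence of dynamic capacities of GNS-symmetric quantum channels. arXiv:2605.15953.
14. R. Duan, S. Severini and A. Winter. Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lovász number. *IEEE Trans. Inf. Theory* 59, 1164–1174, 2013.
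15. E. Knill and R. Laflamme. Theory of quantum error-correcting codes. *Phys. Rev. A* 55, 900–911, 1997.
16. M. Sanz, D. Pérez-García, M. M. Wolf and J. I. Cirac. A quantum version of Wielandt's inequality. *IEEE Trans. Inf. Theory* 56, 4668–4673, 2010.
17. G. Aubrun. On almost randomizing channels with a short Kraus decomposition. *Commun. Math. Phys.* 288, 1103–1116, 2009.

## Appendix A: Preliminaries

We write $\mathbb M_d$ for the complex $d\times d$ matrices, and $X,Z$ for the qubit Pauli matrices. Given operators $K_i$ on a finite-dimensional space, $\mathcal K_n$ denotes the span of their products of length exactly $n$, with $\mathcal K_0=\mathbb C\mathbb 1$.

### A.1 Zero-error communication

An *operator system* is a $*$-closed space of matrices containing $\mathbb 1$. If the $K_i$ are Kraus operators of $\Phi$, the operator system of $\Phi^n$ is

$$
S_{\Phi^n}=\operatorname{span}\{K^*K':K,K'\in\mathcal K_n\}.
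$$

We call $S$ *transitive* if for all non-zero vectors $x,y$, some $Y\in S$ has $\langle x,Yy\rangle\ne0$. We say that $S$ *protects a qubit* if there are non-zero vectors $x_0,x_1$ such that the $2\times2$ matrix $(\langle x_a,Yx_b\rangle)_{a,b}$ is scalar for every $Y\in S$.

**Proposition A.1** ([3, 14, 15]). *For a channel $\Phi$ with input dimension $d$:*

- *$C_0^{(1)}(\Phi)=0$ if and only if $S_\Phi$ is transitive.*
- *$C_{0E}^{(1)}(\Phi)=0$ if and only if $S_\Phi=\mathbb M_d$.*
- *$Q_0^{(1)}(\Phi)>0$ if and only if $S_\Phi$ protects a qubit.*

Since $S_{\Phi\otimes\Psi}=S_\Phi\otimes S_\Psi$, the second item gives $c_E(\Phi^{\otimes k})=c_E(\Phi)$, which was used in Eq. (1).

### A.2 Primitivity

A channel is primitive if and only if $\mathcal K_n=\mathbb M_d$ for some $n$, and hence for all larger $n$ [16]. Its Kraus operators then have no non-trivial common invariant subspace. For $v\ne0$, the spaces $\sum_{j\le n}\mathcal K_jv$ therefore grow strictly until they are full, so

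$$
\sum_{j<d}\mathcal K_jv=\mathbb C^d. \tag{2}
$$

Conversely, a mixing channel with no non-trivial invariant subspace is primitive, because the support of its fixed state is invariant.

### A.3 Channels from invariant forms

We use the standard rescaling of a completely positive map by a fixed point, allowing the fixed point to be singular.

**Lemma A.2.** *Let $K_i$ and $0\ne G\ge0$ be operators on $\mathcal V$ with $\sum_iK_i^*GK_i=G$. Give $\mathcal H=\mathcal V/\ker G$ the inner product $\langle[x],[y]\rangle=\langle x,Gy\rangle$. Then the maps $[x]\mapsto[K_ix]$ are Kraus operators of a channel on $\mathcal H$.*

*Proof.* We have $\sum_i\langle K_ix,GK_ix\rangle=\langle x,Gx\rangle$. This shows that each $K_i$ preserves $\ker G$, and that the induced maps satisfy the trace-preserving condition. ∎

## Appendix B: Main results

### B.1 Quadratic lifetimes for mixing dQMS

**Proposition B.1.** *Let $m\ge2$, let $S\subseteq\mathbb M_m$ be an operator system, and let $N\ge3$ be odd. There is a mixing channel $\Phi$ on a space $\mathcal H$ of dimension $(2N+1)m^2+1$, with a pure fixed state and a Kraus operator of rank at most $2m$, such that:*

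1. *for some injective linear map $\iota:\mathbb C^m\to\mathcal H$, we have $\iota^*S_{\Phi^n}\iota\subseteq S$ for all $n\le N^2$;*
2. *if $S$ is transitive, then $c(\Phi)\le2N+2$.*

*Proof.* **Step 1: the walk.** Consider the directed graph whose vertices $(i,\sigma)$ consist of a site $0\le i\le N$ and a sheet $\sigma\in\{0,1\}$. Its edges are

$$
\begin{aligned}
&(i,\sigma)\to(i+1,\sigma)\quad(i\le N-2), &&(N-1,\sigma)\to(0,\sigma),\\
&(N-1,\sigma)\to(N,1-\sigma), &&(N,\sigma)\to(0,\sigma).
\end{aligned}
$$

It is strongly connected and has cycles of lengths $N$ and $2N+2$. Since $N$ is odd, it is aperiodic.

Put $|b\rangle=\frac12|N-1\rangle-\frac1{\sqrt2}|N\rangle$, and define an operator on $\mathbb C^{N+1}\otimes\mathbb C^2$ by

$$
B=\Big(\sum_{i=0}^{N-2}|i+1\rangle\langle i|+\tfrac12|0\rangle\langle N-1|+\tfrac1{\sqrt2}|0\rangle\langle N|\Big)\otimes\mathbb 1+\tfrac1{\sqrt2}|N\rangle\langle N-1|\otimes X .
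$$

Then $B^*B=\mathbb 1-|b\rangle\langle b|\otimes\mathbb 1$. Let $\theta=2/(2N+1)$ and

$$
\Omega=\sqrt\theta\,\Big(\sum_{i<N}|i\rangle+\tfrac1{\sqrt2}|N\rangle\Big)\otimes|+\rangle .
$$

This unit vector is fixed by $B$ and annihilated by $\langle b|\otimes\mathbb 1$. Hence it is also fixed by $B^*$. Define the orthogonal projections

$$
P=|\Omega\rangle\langle\Omega|,\qquad Q_+=\mathbb 1\otimes|+\rangle\langle+|-P,\qquad Q_-=\mathbb 1\otimes|-\rangle\langle-| .
$$

As $B$ commutes with $\mathbb 1\otimes X$,

$$
B^*PB=P,\qquad B^*Q_\pm B=Q_\pm-|b\rangle\langle b|\otimes|\pm\rangle\langle\pm| . \tag{3}
$$

We also need the implication

$$
(\langle b|\otimes\mathbb 1)B^tu=0\ \text{ for }0\le t\le N\quad\Longrightarrow\quad u\in\mathbb C\Omega. \tag{4}
$$

To check it, write $u=\sum_i|i\rangle\otimes u_i$. The case $t=0$ gives $u_N=u_{N-1}/\sqrt2$. The cases $1\le t\le N-1$ give $u_{i-1}=Xu_i$ for $1\le i\le N-1$. The case $t=N$ then gives $u_{N-1}=Xu_0=X^Nu_{N-1}$. Since $N$ is odd, $u_{N-1}\in\mathbb C|+\rangle$, and Eq. (4) follows.

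**Step 2: the internal maps.** Let

$$
\mathcal T=\{T\in\mathbb M_m:\operatorname{Tr}(T^\top Y)=0\text{ for all }Y\in S\}.
$$

This is a $*$-closed space of traceless matrices. If $S$ is transitive, it contains no matrix of rank one. Let $\Pi$ be the Hilbert–Schmidt projection onto $\mathcal T$, and put

$$
\mathcal N(T)=m\operatorname{Tr}(T)\mathbb 1-\Pi(T).
$$

The Choi matrix of $\Pi$ is Hermitian and has Hilbert–Schmidt norm $\sqrt{\dim\mathcal T}<m$. So the Choi matrix of $\mathcal N$ is positive definite, and $\mathcal N(T)=\sum_jA_j^*TA_j$ for matrices $A_j$ that span $\mathbb M_m$. The map $\mathcal N$ has eigenvalue $m^2$ on $\mathbb C\mathbb 1$, eigenvalue $-1$ on $\mathcal T$, and eigenvalue $0$ on the orthogonal complement of their sum.

Set $\varepsilon=\theta/m^4$ and

$$
\mathcal E=(1-\varepsilon)\,\mathrm{id}+\varepsilon\mathcal N^2,\qquad \mathcal R=\theta\sum_{k\ge0}(1-\theta)^k\mathcal E^k .
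$$

The series converges because the eigenvalues of $\mathcal E$ lie in $(0,1+\theta)$. Thus $\mathcal R$ is completely positive and

$$
\mathcal R=\theta\,\mathrm{id}+(1-\theta)\mathcal E\mathcal R. \tag{5}
$$

An eigenvalue $e$ of $\mathcal E$ gives the eigenvalue $\theta e/(1-(1-\theta)e)$ of $\mathcal E\mathcal R$, which equals $1$ exactly when $e=1$. Therefore

$$
\ker(\mathrm{id}-\mathcal E\mathcal R)=\mathcal T,\qquad \mathcal N\mathcal R=-\mathrm{id}\ \text{ on }\mathcal T. \tag{6}
$$

In the completely positive order, $\mathcal E\mathcal R\ge\varepsilon\theta\mathcal N^2$ and $\mathcal N\mathcal R\ge\theta\mathcal N$. Both maps therefore have positive definite Choi matrices.

**Step 3: the channel.** On $\mathcal V_0=\mathbb C^{N+1}\otimes\mathbb C^2\otimes\mathbb C^m$, let $F$ range over the operators

$$
B\otimes\mathbb 1,\qquad \sqrt{1-\varepsilon}\,|0\rangle\langle b|\otimes\mathbb 1\otimes\mathbb 1,\qquad \sqrt\varepsilon\,|0\rangle\langle b|\otimes Z\otimes A_j . \tag{7}
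$$

Define a completely positive map from $\mathbb M_m$ to the operators on $\mathcal V_0$ by

$$
\mathcal G(T)=P\otimes T+Q_+\otimes\mathcal E\mathcal R(T)+Q_-\otimes\mathcal N\mathcal R(T).
$$

By Eq. (5), the diagonal block of $\mathcal G(T)$ at site $0$ is

$$
|+\rangle\langle+|\otimes\mathcal R(T)+|-\rangle\langle-|\otimes\mathcal N\mathcal R(T).
$$

Since $Z$ exchanges $|+\rangle$ and $|-\rangle$, the last two types of operator in Eq. (7) contribute

$$
|b\rangle\langle b|\otimes\big(|+\rangle\langle+|\otimes\mathcal E\mathcal R(T)+|-\rangle\langle-|\otimes\mathcal N\mathcal R(T)\big)
$$

to $\sum_FF^*\mathcal G(T)F$. Together with Eq. (3), this gives $\sum_FF^*\mathcal G(T)F=\mathcal G(T)$.

Let $G=\sum_{a,a'}\mathcal G(|a\rangle\langle a'|)\otimes|a\rangle\langle a'|\ge0$, acting on $\mathcal V=\mathcal V_0\otimes\mathbb C^m$. Lemma A.2, applied to $G$ and the operators $F\otimes\mathbb 1$, defines $\Phi$. Below, $\mathcal K_n$ refers to these operators on $\mathcal V$. We have

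$$
\langle y\otimes\xi,\;G(y'\otimes\eta)\rangle=\langle y,\;\mathcal G(|\bar\xi\rangle\langle\bar\eta|)\,y'\rangle. \tag{8}
$$

With $\beta=\sum_a|a\rangle\otimes|a\rangle$, the kernel of $G$ is $\Omega\otimes\beta^\perp$. This gives the stated dimension. The vector $\omega=[\Omega\otimes\beta]$ is fixed by the first Kraus operator and annihilated by the others, so it defines a pure fixed state. For a rank-one matrix $A$, the element $|0\rangle\langle b|\otimes Z\otimes A\otimes\mathbb 1$ of $\mathcal K_1$ induces a non-zero operator of rank at most $2m$.

**Step 4: proof of item 1.** Give site $i$ the height $\min(i,N-1)$. Every edge raises the height by $1$ modulo $N$, except that edges into site $N$ leave it unchanged.

Consider a walk of length $n\le N^2$ from $(0,0)$ that enters site $N$ exactly $k$ times. Then $n\ge k(N+1)-1$, so $k<N$. The length and the final site determine $k$ modulo $N$. They therefore determine $k$, and with it the final sheet $k\bmod2$.

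Let $y_0\in\mathcal V_0$ be a non-zero vector supported at $(0,0)$. Let $y,y'$ be its images under two products of $n\le N^2$ operators from Eq. (7). These operators move only along edges, so at each site $y$ and $y'$ are supported on one common sheet. For $T\in\mathcal T$, Eq. (6) gives $\mathcal G(T)=\mathbb 1\otimes X\otimes T$. Hence $\langle y,\mathcal G(T)y'\rangle=0$.

The matrix $Y$ with entries $Y_{aa'}=\langle y,\mathcal G(|a\rangle\langle a'|)y'\rangle$ thus satisfies $\operatorname{Tr}(T^\top Y)=0$ for all $T\in\mathcal T$, so $Y\in S$. By Eq. (8), this is item 1 for the map $\iota\xi=[y_0\otimes\xi]$. The description of $\ker G$ shows that $\iota$ is injective.

**Step 5: mixing and item 2.** From Eq. (7), for each edge $v\to v'$ some element of $\mathcal K_1$ maps $|v\rangle\otimes\nu$ to $|v'\rangle\otimes\nu$ for all $\nu\in\mathbb C^m\otimes\mathbb C^m$. If $v'$ lies at site $0$, we may also replace $\nu$ by $(A\otimes\mathbb 1)\nu$ for any $A\in\mathbb M_m$. Moreover, $\mathcal K_1$ contains $|0\rangle\langle b|\otimes|\sigma\rangle\langle\sigma|\otimes\mathbb 1\otimes\mathbb 1$ for $\sigma=0,1$.

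Suppose that $[x]\notin\mathbb C\omega$. By Eq. (4), for some $t\le N+1$ the space $\mathcal K_tx$ contains a non-zero vector supported at a single vertex of site $0$. Walk back to site $0$, which takes $N$ or $N+1$ steps, and apply rank-one matrices $A$ on the last edge. In either case we obtain the whole subspace

$$
|v\rangle\otimes\mathbb C^m\otimes\xi \tag{9}
$$

for a vertex $v$ and some $\xi\ne0$. This subspace can then be moved along any walk.

By aperiodicity, for some $n$ independent of $x$, the space $\mathcal K_nx$ contains the subspace (9) for every vertex $v$. It then contains $\Omega\otimes\bar\xi\otimes\xi$, whose class is a non-zero multiple of $\omega$. So the support of every output of $\Phi^n$ contains $\omega$. Thus $c(\Phi)<\infty$, and $\Phi$ is mixing by [1, Theorem 1.1].

Now assume that $S$ is transitive, and put $n=2N+2$. We show that $[\mathcal K_nx]$ and $[\mathcal K_nx']$ are not orthogonal when $[x],[x']\ne0$.

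First let $[x],[x']\notin\mathbb C\omega$. Continue each of the two return walks above through the sites $0,1,\dots,N,0,\dots$ until time $n$. They end at different sites. We may therefore choose vertices $v,v'$ at different sites, and $\xi,\eta\ne0$, with

$$
|v\rangle\otimes\mathbb C^m\otimes\xi\subseteq\mathcal K_nx,\qquad |v'\rangle\otimes\mathbb C^m\otimes\eta\subseteq\mathcal K_nx'.
$$

For $T=|\bar\xi\rangle\langle\bar\eta|$, the $(v,v')$ block of $\mathcal G(T)$ is $\langle v|P|v'\rangle\,(T-\mathcal E\mathcal R(T))$. All entries of $P$ are non-zero, and $T\notin\mathcal T$. By Eq. (6) this block is non-zero, and Eq. (8) gives the claim.

If $[x]\in\mathbb C\omega$, then $\omega\in[\mathcal K_nx]$. The inner product of $\omega$ with $[|v'\rangle\otimes\bar\eta\otimes\eta]$ is $m\langle\Omega|v'\rangle\|\eta\|^2\ne0$. The case where both classes lie in $\mathbb C\omega$ is immediate. Hence $S_{\Phi^n}$ is transitive. ∎

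**Proof of Theorem 1.1.** By [6, Corollary 3], there are transitive operator systems $S_1,S_2\subseteq\mathbb M_8$ such that $S_1\otimes S_2$ protects a qubit. Let $S\subseteq\mathbb M_{16}$ consist of the $2\times2$ block matrices with diagonal blocks in $S_1$ and $S_2$ and arbitrary off-diagonal blocks. Then $S$ is transitive. Also, $S\otimes S$ protects a qubit, because it compresses to $S_1\otimes S_2$.

Apply Proposition B.1 with $m=16$. The map $\iota\otimes\iota$ carries this qubit to one protected by $S_{\Phi^n}\otimes S_{\Phi^n}$ for every $n\le N^2$. This proves the first assertion.

For intermediate dimensions, let $\mathcal J$ be an isometric embedding into a larger system, and let $\mathcal D$ be a channel with $\mathcal D\circ\mathcal J=\mathrm{id}$. The powers of $\mathcal J\circ\Phi\circ\mathcal D$ are $\mathcal J\circ\Phi^n\circ\mathcal D$, so this channel satisfies the same two bounds. Eq. (1) now gives the order $\Theta(d^2)$ for all three gaps. ∎

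**Proof of Theorem 1.2.** Apply Proposition B.1 with $m=2$ and $S=\mathbb C\mathbb 1$. ∎

**Remark B.2.** Taking $S=\operatorname{span}\{\mathbb 1,X,Z\}$, which is transitive and proper, gives $c(\Phi)\le2N+2$ and $c_E(\Phi)>N^2$ already in dimension $8N+5$.

### B.2 Upper bounds for primitive dQMS

**Proposition B.3.** *Let $\Phi$ be primitive in dimension $d\ge2$, with a Kraus operator of rank at most $m$. Then $\mathcal K_n$ contains a rank-one operator for some $n$ with $n+d\le\kappa_md^{3/2}$.*

*Proof.* **Step 1: compression.** Let $\mu(n)$ be the least rank of a non-zero element of $\mathcal K_n$. The Kraus operators have no common kernel, so $\mu$ is non-increasing. Since $\mu(1)\le m$, there is $\lambda=2d\cdot5^i$ with $0\le i\le m-1$ such that

$$
\mu(\lambda)=\mu(5\lambda)=:r .
$$

If $r=1$, take $n=\lambda$. Assume from now on that $r\ge2$.

Choose $A\in\mathcal K_\lambda$ of rank $r$. Write $A=VU$, with $V:\mathbb C^r\to\mathbb C^d$ injective and $U:\mathbb C^d\to\mathbb C^r$ surjective. For a possibly empty word $w$, let $K_w$ be the corresponding product of Kraus operators, and put $f(w)=UK_wV$.

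Let $\mathcal B_n\subseteq\mathbb M_r$ be the span of the products $f(w_1)\cdots f(w_k)$ with $\sum_j(|w_j|+\lambda)=n$. Then

$$
\mathcal B_n\mathcal B_{n'}\subseteq\mathcal B_{n+n'},\qquad V\mathcal B_nU\subseteq\mathcal K_{n+\lambda}. \tag{10}
$$

For $n\le4\lambda$, every non-zero element of $\mathcal B_n$ is invertible, by the choice of $\lambda$. A two-dimensional space of complex square matrices contains a non-zero singular matrix. Hence $\dim\mathcal B_n\le1$ in this range.

Let $J=\{n\in[\lambda,2\lambda]:\mathcal B_n\ne0\}$, and choose $h_n$ spanning $\mathcal B_n$ for each $n\in J$. The $h_n$ are invertible and commute up to scalars. Every $f(w)$ with $|w|\le2d$ is a multiple of one of them. By Eq. (2), they act irreducibly on $\mathbb C^r$.

**Step 2: a finite abelian group.** Let $\Gamma$ be the abelian group generated by the $h_n$ modulo scalars. The relation $hh'=[h,h']h'h$ defines an alternating bicharacter on $\Gamma$, which is non-degenerate by Schur's lemma. Taking determinants gives $[h,h']^r=1$. So $\Gamma$ is finite, with exponent dividing $r$.

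Distinct elements of $\Gamma$ transform by distinct characters under conjugation, so their representatives are linearly independent. They span $\mathbb M_r$ by Burnside's theorem. Thus $|\Gamma|=r^2$.

For $x\in\mathbb Z^J$, put

$$
\pi(x)=\prod_nh_n^{x_n}\in\Gamma,\qquad \deg x=\sum_nnx_n .
$$

We claim that $\pi(\ker\deg)=\Gamma$. By non-degeneracy, it suffices to show that a representative $z$ of an element of $\Gamma$ is scalar if it commutes with $\pi(\ker\deg)$.

For such $z$, the character $x\mapsto[z,\pi(x)]$ equals $\zeta^{\deg x}$ for some $\zeta\ne0$. Therefore

$$
zf(w)=\zeta^{|w|+\lambda}f(w)z \tag{11}
$$

whenever $|w|\le2d$. We extend this by the usual equality test for weighted automata. With $\widehat K_i=K_i\oplus\zeta K_i$, Eq. (11) reads

$$
\begin{pmatrix}zU&-\zeta^\lambda U\end{pmatrix}\widehat K_w\begin{pmatrix}V\\Vz\end{pmatrix}=0 .
$$

The span of the ranges of $\widehat K_w\binom{V}{Vz}$ over $|w|\le j$ is a subspace of $\mathbb C^{2d}$ that grows strictly with $j$ until it stabilizes. It is stable by $j=2d$, so Eq. (11) holds for all words.

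Choose $n$ with $\mathcal K_n=\mathbb M_d$. Then $zY=\zeta^{n+\lambda}Yz$ for every $Y\in\mathbb M_r$. Taking $Y=\mathbb 1$ gives $\zeta^{n+\lambda}=1$, so $z$ is scalar. This proves the claim.

**Step 3: short relations.** Call $x\in\ker\deg$ *short* if it has at most three non-zero coordinates, each of absolute value at most $\sqrt{6\lambda}$.

Any three indices in $J$ support a non-zero short vector; this is Siegel's pigeonhole argument. Indeed, let $H=\lfloor\sqrt{6\lambda}\rfloor$. The $(H+1)^3$ vectors in $\{0,\dots,H\}^3$ have at most $6\lambda H+1<(H+1)^3$ different degrees, so two of them have the same degree. Dividing their difference by the gcd of its entries, we may assume the entries are coprime.

Let $\Gamma_1\subseteq\Gamma$ be generated by the images of the short vectors. We claim that $\Gamma/\Gamma_1$ is cyclic. Otherwise, for some prime $\ell$, there is a surjection $\tau:\Gamma\to\mathbb F_\ell^2$ that vanishes on $\Gamma_1$. Let $g=\gcd J$. By Step 2, the homomorphism

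$$
\mathbb Z^J\to\mathbb F_\ell^3,\qquad x\mapsto\big(g^{-1}\deg x\bmod\ell,\ \tau(\pi(x))\big)
$$

is onto. Hence three coordinate vectors map to a basis. A short vector $x$ with coprime entries on these three indices has non-zero image. But $\deg x=0$ and $\tau(\pi(x))=0$, a contradiction.

The annihilator $\Gamma_1^\perp$ is dual to $\Gamma/\Gamma_1$. It is therefore cyclic, and so isotropic. Extend it to a maximal isotropic subgroup $\Delta$. Then $\Delta=\Delta^\perp\subseteq\Gamma_1$ and $|\Delta|=r$.

The representatives of $\Delta$ are $r$ linearly independent, commuting, diagonalizable matrices. They span all the diagonal matrices in some basis. It follows that the span of any coset of $\Gamma_1$ contains a matrix of rank one.

**Step 4: a coset in a single degree.** The group $\Gamma_1$ is generated by the images of at most $2\log_2r$ short vectors. Write such a vector as $x=x^+-x^-$, with non-negative parts of disjoint support. One part has a single non-zero coordinate, so

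$$
\deg x^+=\deg x^-\le2\lambda\sqrt{6\lambda}.
$$

The space $\mathcal B_{\deg x^+}$ contains representatives of both $\pi(x^+)$ and $\pi(x^-)$. Hence $\mathcal B_{(r-1)\deg x^+}$ contains representatives of a whole coset of the group generated by $\pi(x)$.

Multiplying over the generators, some $\mathcal B_{n'}$ with $n'\le10m^2\lambda^{3/2}$ contains a coset of $\Gamma_1$, and hence a matrix of rank one. By Eq. (10), $\mathcal K_{n'+\lambda}$ contains a rank-one operator. Finally, $4\le\lambda\le2d\cdot5^{m-1}$ gives

$$
n'+\lambda+d\le11m^2\lambda^{3/2}\le\kappa_md^{3/2}. \qquad ∎
$$

**Proof of Theorem 1.3.** The case $d=1$ is trivial. Otherwise, let $|a\rangle\langle b|\in\mathcal K_n$ be given by Proposition B.3, and put $t=n+d$.

For $v\ne0$, Eq. (2) gives a word $w$ of length less than $d$ with $\langle b,K_wv\rangle\ne0$. Multiply $|a\rangle\langle b|K_w$ on the left by a product of $d-|w|$ Kraus operators that does not annihilate $a$. The result is a rank-one element of $\mathcal K_t$ that does not annihilate $v$. Thus the rank-one elements of $\mathcal K_t$ have no common kernel. The same is true of their $k$-fold tensor products.

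On an exactly correctable code, every operator in the Kraus span is a multiple of an isometry [15]. A rank-one operator in that span must therefore vanish on any code of dimension at least two. So $(\Phi^t)^{\otimes k}$ has no such code, and $q(\Phi^{\otimes k})\le t$.

Now let $c=c(\Phi)$, and suppose that some $T\ne0$ satisfies $\operatorname{Tr}(TY)=0$ for all $Y\in S_{\Phi^{t+c}}$. Choose rank-one elements $R=|a_1\rangle\langle b_1|$ and $R'=|a_2\rangle\langle b_2|$ of $\mathcal K_t$ with $\langle b_2,Tb_1\rangle\ne0$. For every $Y\in S_{\Phi^c}$ we have $R^*YR'\in S_{\Phi^{t+c}}$, so

$$
0=\operatorname{Tr}(TR^*YR')=\langle b_2,Tb_1\rangle\langle a_1,Ya_2\rangle .
$$

This contradicts the transitivity of $S_{\Phi^c}$. Hence $S_{\Phi^{t+c}}=\mathbb M_d$, and $c_E(\Phi)\le c+t$. ∎

### B.3 Primitive dQMS that attain the bounds

Let $N\ge16$ and $s=\lfloor\sqrt N\rfloor$. Consider the directed graph on $\mathbb Z_N$ with the following edges $e$ and labels $\gamma(e)\in\mathbb Z^2$:

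- the ring edges $i\to i+1$, labelled $(0,0)$;
- the edge $0\to2$, labelled $(1,0)$;
- the edge $0\to s+1$, labelled $(0,1)$.

Its three cycles have lengths $N$, $N-1$ and $N-s$. The label of a walk is the sum of its edge labels. For $u\in\mathbb Z^2$, put $\varphi(u)=u_1+su_2\bmod N$.

**Lemma B.4.** *A walk of length $n$ from $i$ with label $u$ ends at $i+n+\varphi(u)$. If $n\le R(N-s)$ for an integer $R$, then $u\in\{0,\dots,R\}^2$. Every non-zero $u\in\ker\varphi$ has $\|u\|_\infty\ge s$.*

*Proof.* The first statement holds edge by edge. The second holds because departures from $0$ are at least $N-s$ steps apart. For the third, suppose $\|u\|_\infty\le s-1$. Then $|u_1+su_2|\le s^2-1<N$. So $\varphi(u)=0$ forces $u_1=-su_2$, and hence $u=0$. ∎

**Proof of Theorem 1.4(1).** On $\mathbb C^N\otimes\mathbb C^2$, give the edge $e:i\to i'$ the Kraus operator

$$
\operatorname{outdeg}(i)^{-1/2}\,|i'\rangle\langle i|\otimes X^{\gamma_1(e)}Z^{\gamma_2(e)} .
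$$

By Lemma B.4, two walks from $0$ with the same length $n\le(s-1)(N-s)$ and the same endpoint have the same label. Hence $S_{\Phi^n}$ protects the qubit $|0\rangle\otimes\mathbb C^2$, and $q(\Phi)>(s-1)(N-s)$.

For primitivity, compare $N$ turns of the cycle of length $N-1$ with $N-1$ turns of the ring. Since $N$ is odd, $\mathcal K_{N(N-1)}$ contains $|0\rangle\langle0|\otimes\mathbb 1$ and $|0\rangle\langle0|\otimes X$. Likewise, $\mathcal K_{N(N-s)}$ contains $|0\rangle\langle0|\otimes\mathbb 1$ and $|0\rangle\langle0|\otimes Z$. So some $\mathcal K_n$ contains $|0\rangle\langle0|\otimes\mathbb M_2$. The graph is strongly connected and aperiodic, so $\mathcal K_n=\mathbb M_{2N}$ for large $n$. ∎

For an odd prime $p$ and $a\in\mathbb Z_p^2$, define the Weyl operator on $\mathbb C^p$ by

$$
W_a|x\rangle=e^{2\pi i(a_2x+a_1a_2/2)/p}\,|x+a_1\rangle,
$$

with division by $2$ taken modulo $p$. These unitaries form an orthogonal basis of $\mathbb M_p$. They satisfy $W_a^*=W_{-a}$ and $W_aW_b\propto W_{a+b}$. For $\Lambda\subseteq\mathbb Z_p^2$, let $S_\Lambda=\operatorname{span}\{W_a:a\in\Lambda\}$.

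**Proposition B.5.** *Suppose that $0\in\Lambda=-\Lambda$ and that $S_\Lambda$ is transitive. Let $N\ge16$ be coprime to $p$, and put $R=\lfloor s/2\rfloor-1$. There is a primitive channel $\Phi$ in dimension $2p^2N$, with a Kraus operator of rank $p$, such that $c(\Phi)=1$ and*

$$
\iota^*S_{\Phi^n}\iota\subseteq S_\Lambda\qquad\text{for all }n\le R(N-s),
$$

*where $\iota$ is an injective linear map defined on $\mathbb C^p$.*

*Proof.* **Step 1: allowed triples.** The homomorphism

$$
\chi:\mathbb Z^2\to\mathbb Z_N\times\mathbb Z_p^2,\qquad\chi(u)=(\varphi(u),\,u\bmod p)
$$

is onto, by the Chinese remainder theorem. Put

$$
\mathcal F=\{(0,a)+\chi(u):a\notin\Lambda,\ \|u\|_\infty\le R\}.
$$

Call a triple $(i,j,a)\in\mathbb Z_N^2\times\mathbb Z_p^2$ *allowed* if $(i-j,a)\notin\mathcal F$.

By Lemma B.4, at most one $u$ with $\|u\|_\infty\le R$ has $\varphi(u)=i-j$. For fixed $i,j$, the allowed values of $a$ therefore form either the translate $u+\Lambda$ or all of $\mathbb Z_p^2$. In particular, the triples $(i,i,0)$ are allowed. We call them *roots*.

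A pair of edges $e:i\to i'$ and $f:j\to j'$ defines a *move*

$$
(i,j,a)\longrightarrow(i',j',a+\gamma(e)-\gamma(f)).
$$

It adds $\chi(\gamma(e)-\gamma(f))$ to $(i-j,a)$. We claim that every allowed triple can be moved to a root through allowed triples.

The set $\chi^{-1}(\mathcal F)$ is a union of lattice squares of radius $R$. Their centres lie in $\ker\varphi$, so they are at least $s\ge2R+2$ apart in the sup norm. The points at distance exactly $R+1$ from a centre thus form a nearest-neighbour circuit that meets no square. Any lattice path can be diverted along these circuits. Hence $\mathbb Z^2\setminus\chi^{-1}(\mathcal F)$ is connected, and it contains $0$.

Each unit step in $\mathbb Z^2$ can be implemented by moves. Advance both positions along ring edges until the appropriate one is at $0$. Then let it take the required labelled edge while the other takes a ring edge. This proves the claim.

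For an allowed triple $x$, let $D(x)$ be the least number of moves in such a path to a root. Since $\mathcal F=-\mathcal F$, we have $D(i,j,a)=D(j,i,-a)$.

**Step 2: the form.** Put $k=2p$ and $\mathcal V=\mathbb C^N\otimes\mathbb C^p\otimes\mathbb C^k$. For an allowed triple $x=(i,j,a)$, define $g_x\in\mathbb M_k$ by

$$
g_x=\mathbb 1\ \text{ if $x$ is a root},\qquad g_x=Z\otimes W_a\ \text{ otherwise}.
$$

For fixed $i,j$, these unitaries are mutually orthogonal. They are traceless except at the roots. For $\varepsilon>0$, set

$$
G=\sum_{x\text{ allowed}}G_x,\qquad G_x=\varepsilon^{D(x)}|i\rangle\langle j|\otimes W_a\otimes g_x .
$$

Then $G$ is Hermitian, the root terms sum to $\mathbb 1$, and $G\to\mathbb 1$ as $\varepsilon\to0$.

**Step 3: the channel.** For an edge $e:i\to i'$, let $L_e=|i'\rangle\langle i|\otimes W_{\gamma(e)}$. Let $F_\mu$ run over the operators $L_e\otimes E$, where $E$ is a matrix unit of $\mathbb M_k$. For a matrix $C$, write

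$$
\Theta_C(Y)=\sum_{\mu,\nu}C_{\mu\nu}F_\mu^*YF_\nu .
$$

Every linear map $\vartheta$ on $\mathbb M_k$ is a sum of two-sided multiplications. So every map

$$
Y\longmapsto(L_e\otimes\mathbb 1)^*\,(\mathrm{id}\otimes\vartheta)(Y)\,(L_f\otimes\mathbb 1) \tag{12}
$$

has the form $\Theta_C$.

Let $C_0>0$ be diagonal, with entry $1/(k\operatorname{outdeg}(i))$ for the operators attached to edges leaving $i$. The map $\Theta_{C_0}$ is unital and annihilates every non-root term $G_x$. Thus $\Theta_{C_0}(G)=\mathbb 1$.

For each allowed non-root $x$, choose edges $e,f$ that move it to an allowed $x'$ with $D(x')=D(x)-1$. Take $\vartheta(A)=k^{-1}\operatorname{Tr}(g_{x'}^*A)\,g_x$. By orthogonality, the map (12) sends $G$ to $\varepsilon^{-1}G_x$ times a phase that does not depend on $\varepsilon$. Remove this phase and sum over $x$. We obtain a matrix $C_1$, independent of $\varepsilon$, with

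$$
\Theta_{C_0+\varepsilon C_1}(G)=G .
$$

Since $\Theta_{C^*}(G)=\Theta_C(G)^*$, we may replace $C_1$ by its Hermitian part.

Now fix $\varepsilon$ so small that $G>0$ and $C_0+\varepsilon C_1>0$. Factoring the latter matrix gives operators $K_\alpha$ with $\sum_\alpha K_\alpha^*GK_\alpha=G$ and

$$
\mathcal K_1=\operatorname{span}\{L_e\otimes A:e\text{ an edge},\ A\in\mathbb M_k\}.
$$

Lemma A.2 defines $\Phi$. Taking $A$ of rank one gives a Kraus operator of rank $p$.

**Step 4: scrambling and primitivity.** Let $(i,j,a)$ be allowed. Then $(i+1,j+1,a)$ is allowed too. Apply the map (12) to $G$, using the ring edges out of $i$ and $j$, and a $\vartheta$ that selects $g_{(i+1,j+1,a)}$. This shows that

$$
|i\rangle\langle j|\otimes W_a\otimes\mathbb M_k\subseteq\operatorname{span}\{K^*GK':K,K'\in\mathcal K_1\}.
$$

Given non-zero $y,y'\in\mathcal V$, fix basis vectors of the first and last tensor factors at which they have non-zero components $\xi,\eta\in\mathbb C^p$. The allowed labels for the corresponding $i,j$ contain a translate of $\Lambda$. Since $S_{u+\Lambda}=W_uS_\Lambda$ is transitive, one of these labels has $\langle\xi,W_a\eta\rangle\ne0$. Hence $\langle Ky,GK'y'\rangle\ne0$ for some $K,K'\in\mathcal K_1$. So $c(\Phi)=1$, and $\Phi$ is mixing.

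A non-zero invariant subspace contains a non-zero vector supported at vertex $0$. The three cycles act there by $\mathbb 1$, $W_{(1,0)}$ and $W_{(0,1)}$, tensored with arbitrary elements of $\mathbb M_k$. These operators generate $\mathbb M_p\otimes\mathbb M_k$. By strong connectivity, the subspace is all of $\mathcal V$. Hence $\Phi$ is primitive.

**Step 5: the lifetime.** Let $\iota\xi=[|0\rangle\otimes\xi\otimes|1\rangle]$. Take two walks from $0$ of length $n\le R(N-s)$, with labels $u,u'$ and endpoints $i,j$. Their contribution to $\iota^*S_{\Phi^n}\iota$ lies in the span of the operators $W_{a-u+u'}$ for which $(i,j,a)$ is allowed. By Lemma B.4,

$$
(i-j,a)=(0,\,a-u+u')+\chi(u-u'),\qquad\|u-u'\|_\infty\le R .
$$

As this point is not in $\mathcal F$, we have $a-u+u'\in\Lambda$. ∎

**Proof of Theorem 1.4(2).** Fix $p$ and $\Lambda$ from Lemma C.2 below, and apply Proposition B.5. The map $\iota\otimes\iota$ carries the qubit protected by $S_\Lambda\otimes S_\Lambda$ to one protected by $S_{\Phi^n}\otimes S_{\Phi^n}$ for all $n\le R(N-s)$. Since $R(N-s)=(\frac12-o(1))N^{3/2}$, the result follows from Eq. (1). ∎

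**Remark B.6.** For the bound on $c_E$ alone, one can take $p=3$ and $\Lambda=\mathbb Z_3^2\setminus\{\pm(0,1)\}$. No combination of $W_{(0,1)}$ and $W_{(0,-1)}$ has rank one, so $S_\Lambda$ is transitive and proper. This gives $c(\Phi)=1$ and $c_E(\Phi)>R(N-s)$ in dimension $18N$.

## Appendix C: Auxiliary results

### C.1 Superactivation with Weyl operators

We use the following estimate of Aubrun.

**Lemma C.1** ([17, Lemma 5]). *There is an absolute constant $C$ with the following property. Let $n,p\ge2$, let $U_1,\dots,U_n$ be unitaries on $\mathbb C^p$, and let $\epsilon_i$ be independent uniform signs. Then*

$$
\mathbb E\sup_\rho\Big\|\sum_i\epsilon_iU_i\rho U_i^*\Big\|_\infty\le C(\log p)^{5/2}(\log n)^{1/2}\,\sup_\rho\Big\|\sum_iU_i\rho U_i^*\Big\|_\infty^{1/2},
$$

*where the suprema are over states.*

**Lemma C.2.** *For every sufficiently large prime $p$, there is $\Lambda\subseteq\mathbb Z_p^2$ with $0\in\Lambda=-\Lambda$ such that $S_\Lambda$ is transitive and $S_\Lambda\otimes S_\Lambda$ protects a qubit.*

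*Proof.* Let $p\ge5$, $v=(1,0)$ and $\sigma(a_1,a_2)=(2a_1,-a_2/2)$. Consider the orthonormal vectors

$$
x_0=p^{-1/2}\sum_{j\in\mathbb Z_p}|j\rangle\otimes|2j\rangle,\qquad x_1=(W_v\otimes\mathbb 1)x_0 .
$$

The number $\langle x_0,(W_a\otimes W_b)x_0\rangle$ vanishes unless $b=\sigma(a)$. So the compression of $W_a\otimes W_b$ to $\operatorname{span}\{x_0,x_1\}$ vanishes unless

$$
b=\sigma(a+tv)\quad\text{for some }t\in\{0,1,-1\}. \tag{13}
$$

It suffices to find a symmetric $\Lambda\ni0$, with $S_\Lambda$ transitive, in which Eq. (13) holds only for $a=b=0$.

Form a graph on the classes $\{a,-a\}$ by joining two classes when they contain a solution of Eq. (13), in either order. Each class has at most six neighbours. Since $\sigma\pm\mathrm{id}$ are invertible, at most six points, including $0$, lie in classes with a loop. Delete these classes and the other neighbours of $\{0\}$, which are $\{\pm v\}$ and $\{\pm\sigma(v)\}$. At most ten points are deleted.

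Give the remaining classes independent uniform labels in $[0,1]$. Select a class if its label is smaller than those of all its remaining neighbours. Let $\Lambda$ consist of $0$ and the selected classes. Then Eq. (13) has only the trivial solution in $\Lambda$.

For each remaining point $a$, let $\delta_a$ indicate that its class is selected. Then $\mathbb E\delta_a\ge1/7$. A greedy colouring splits the classes into at most $37$ families with pairwise distances at least three. The remaining points therefore split into at most $74$ sets $I$, within each of which the $\delta_a$ are independent.

For unit vectors $\xi,\eta$, put $f_a=|\langle\xi,W_a\eta\rangle|^2\le1$. Since $\sum_aW_a\rho W_a^*=p\mathbb 1$ for every state $\rho$, we have $\sum_af_a=p$. Symmetrization, the contraction principle and Lemma C.1 give, for each $I$,

$$
\mathbb E\sup_{\xi,\eta}\Big|\sum_{a\in I}(\delta_a-\mathbb E\delta_a)f_a\Big|\le\mathbb E\sup_{\xi,\eta}\Big|\sum_{a\in\mathbb Z_p^2}\epsilon_af_a\Big|\le C'\sqrt p\,(\log p)^3,
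$$

where $C'$ is an absolute constant. Hence some outcome satisfies

$$
\forall\,\xi,\eta:\qquad\sum_{a\in\Lambda}|\langle\xi,W_a\eta\rangle|^2\ge\frac{p-10}{7}-74\,C'\sqrt p\,(\log p)^3 .
$$

The right-hand side is positive for large $p$, and then $S_\Lambda$ is transitive. ∎
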